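\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RML}{\mathrm{RML}}
\newcommand{\NDCG}{\mathrm{NDCG}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Short Proofs of Perceptron and Generalization Bounds for Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In learning to rank, a learner orders lists of documents and is judged by measures such as NDCG and MAP. Chaudhuri and Tewari introduced a perceptron-like algorithm for this problem and bounded its cumulative loss under both measures. We prove their bound from one short lemma on rankings and one telescoping sum. The proof needs neither a regret theorem nor a self-bounding inequality. It also gives more: the same algorithm, at any fixed learning rate, has a loss bound that depends neither on the number of documents per query nor on the ratios of the surrogate's weights. The original bound follows at the learning rate used in its proof and at every larger rate. An example shows that the original claim for unit learning rate can fail when the features are small. We also prove their generalization bound for convex surrogates in a few lines, by condensing the classical leave-one-out argument.
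\end{abstract}

\section{Introduction}
\label{introduction}

A ranking function receives the documents retrieved for a query and has to put the more relevant ones first. Its output is commonly evaluated by NDCG \cite{jarvelin2002} or MAP \cite{baeza1999}. Both measures are piecewise constant in the document scores, so learning algorithms work with surrogates. Chaudhuri and Tewari \cite{ct2014} introduced the $SLAM$ family of large margin surrogates and gave two main theorems. The first (their Theorem 5) bounds the cumulative NDCG or MAP induced loss of a perceptron-like algorithm built on this family. The second (their Theorem 8) bounds the excess risk of regularized empirical risk minimization with any convex Lipschitz surrogate.

The proofs of the perceptron bound that we know, in \cite{ct2014} and its sequel \cite{ct2015}, follow one plan. The surrogate is shown to dominate the ranking loss. The algorithm is identified with online gradient descent, and the regret bound of \cite{zinkevich2003} is invoked. A \emph{self-bounding} inequality compares the squared norm of the subgradient with the value of the surrogate. Finally, the learning rate is made small enough to absorb the subgradient terms. The self-bounding step costs a factor $m\,v_{max}$, where $m$ is the number of documents per query and $v_{max}$ is the largest ratio of two positive weights of the surrogate. Whether the dependence on $m$ can be avoided was asked in \cite{ct2014}. The sequel avoids it by passing to a different algorithm, which is not listwise. Other perceptron-like ranking algorithms appear in \cite{crammer2003,jain2015}.

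We go back to the classical proof of the perceptron convergence theorem \cite{novikoff1962}, in the form that tracks the distance from the iterate to a \emph{multiple} of the comparator \cite[Chapter 5]{duda1973}. Our observation is that all terms in this calculation are controlled by one number, the total weight of the documents that take part in the update. Scaling up the comparator then pays for the squared length of the update, which never has to be compared with the surrogate.

This paper does three things. First, it proves the perceptron bound in this way. The self-bounding step and the tuning of the learning rate disappear, and so does the factor $m\,v_{max}$. What remains is one lemma, which treats NDCG and MAP together, and one expansion of a square, about as long as the proof of the regret bound alone. Second, it corrects the role of the learning rate $\eta$. The argument in \cite{ct2014} uses a particular rate $\eta_0$ and passes to $\eta=1$ on the ground that the predictions do not depend on $\eta$. They do depend on it, as \cite{ct2015} acknowledges. We prove the bound for every $\eta\ge\eta_0$ and show that it is false without some such restriction. Third, it gives a short self-contained proof of the generalization bound. That proof condenses known stability arguments \cite{bousquet2002,zhang2003}, and we claim no new idea in it.

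Complete proofs are in the appendix. They use no result from the papers cited.

\section{Problem Definition}
\label{probdef}

An instance consists of a matrix $X\in\reals^{m\times d}$, whose rows $x_1,\ldots,x_m$ describe $m$ documents, and a non-negative relevance vector $R\in\reals^m$. A parameter $w\in\reals^d$ gives the scores $s=Xw$. Documents are ranked by decreasing score, with ties broken arbitrarily. We write $p_i$ for the position of document $i$ in the ranking and $\|\cdot\|$ for the Euclidean norm.

Once $R$ is revealed, we number the documents so that $R_1\ge\cdots\ge R_m$. With $G_i=2^{R_i}-1$ and $D(p)=1/\log_2(p+1)$,
\[
\NDCG=\frac1Z\sum_{i=1}^m G_iD(p_i),\qquad Z=\sum_{i=1}^m G_iD(i).
\]
For a binary relevance vector with $r$ ones,
\[
\MAP=\frac1r\sum_{i=1}^r\frac{|\{j\le r:\ p_j\le p_i\}|}{p_i}.
\]
As in \cite{ct2014}, the \emph{ranking measure loss} $\RML$ is either $1-\NDCG$ or $1-\MAP$. Neither measure is defined for $R=0$, and we exclude this case.

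\section{The SLAM Family and Its Weight Vectors}
\label{SLAM}

The surrogate of \cite{ct2014} with non-negative weight vector $v\in\reals^m$ is
\begin{equation}
\label{eq:slam}
\phi^v(s,R)=\sum_{i:\,R_i>R_m} v_i\,\max\Big\{0,\ \max_{j:\,R_j<R_i}(1+s_j-s_i)\Big\}.
\end{equation}
The weights chosen there for the two measures are
\begin{equation}
\label{eq:weights}
v^{\NDCG}_i=\frac{(G_i-G_m)(D(i)-D(m))}{Z},\qquad
v^{\MAP}_i=
\begin{cases}
\frac1r\big(1-\frac{i}{m-r+i}\big) & \text{if } i\le r,\\
0 & \text{if } i>r.
\end{cases}
\end{equation}
From now on $v$ is the vector that matches $\RML$, and $v(S)=\sum_{i\in S}v_i$. In both cases $v_1\ge\cdots\ge v_m\ge0$. Also $\sum_i v_i\le1$, because $v^{\NDCG}_i\le G_iD(i)/Z$ and the first $r$ entries of $v^{\MAP}$ are at most $1/r$.

Call a document \emph{overtaken} if some less relevant document is ranked above it. The next lemma is all that we need to know about the two measures.

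\begin{lem}
\label{lem:overtaken}
For any ranking, the set $O$ of overtaken documents satisfies $\RML\le v(O)$.
\end{lem}

An overtaken document $i$ contributes at least $v_i$ to Eq.~\ref{eq:slam}. Hence the lemma contains both of the upper bounds $\RML\le\phi^v$ in \cite[Theorems 2 and 3]{ct2014}. Its proof charges the loss to individual documents, as the appendix of \cite{ct2014} does for truncated NDCG.

\section{Perceptron-like Algorithm}
\label{perceptron}

We recall the algorithm of \cite{ct2014}, keeping the learning rate $\eta>0$ explicit. Consider round $t$, with instance $(X_t,R_t)$ and parameter $w_t$. We omit $t$ from quantities that carry a document index. For each $i$ with $R_i>R_m$, let $k(i)$ be a highest scoring document among those less relevant than $i$, and put $y_i=x_i-x_{k(i)}$. The \emph{active set} and the update direction are
\begin{equation}
\label{eq:direction}
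A_t=\{i:\ R_i>R_m,\ \ip{w_t}{y_i}<1\},\qquad g_t=\sum_{i\in A_t}v_i\,y_i .
\end{equation}
In the notation of \cite{ct2014}, $g_t=-z_t$.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
{\bf Algorithm 1} (Chaudhuri and Tewari). Start from $w_1=0$. In each round $t=1,\ldots,T$:
\begin{enumerate}
\item Rank the documents by the scores $X_tw_t$.
\item Observe $R_t$ and incur the loss $\RML_t$ of this ranking.
\item If $\RML_t\ne0$, set $w_{t+1}=w_t+\eta g_t$. Otherwise set $w_{t+1}=w_t$.
\end{enumerate}
\end{minipage}}
\end{center}

A comparator $u\in\reals^d$ is charged only on the rounds where the algorithm errs. That is, $f_t(u)=\phi^v(X_tu,R_t)$ if $\RML_t\neq0$, with the weights of round $t$, and $f_t(u)=0$ otherwise.

\subsection{Bound on Cumulative Loss}

Suppose that every feature vector has norm at most $R_X>0$, that every list has at most $m$ documents, and that in every round the ratio of any two positive weights is at most $v_{max}$, where $v_{max}\ge1$. The learning rate in the proof of \cite[Theorem 5]{ct2014} is $\eta_0=1/(4mR_X^2v_{max})$.

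\begin{thm}
\label{thm:perceptron}
For every sequence of instances, every $\eta>0$ and every $u\in\reals^d$, Algorithm 1 satisfies
\begin{equation}
\label{eq:newbound}
\sum_{t=1}^T\RML_t\ \le\ 2\sum_{t=1}^Tf_t(u)+\Big(4R_X^2+\frac1{2\eta}\Big)\|u\|^2 .
\end{equation}
In particular, for every $\eta\ge\eta_0$,
\begin{equation}
\label{eq:oldbound}
\sum_{t=1}^T\RML_t\ \le\ 2\sum_{t=1}^Tf_t(u)+4\|u\|^2mR_X^2v_{max}.
\end{equation}
\end{thm}

Eq.~\ref{eq:oldbound} is the bound of \cite{ct2014}. To see what Eq.~\ref{eq:newbound} adds, suppose that a unit vector $u_\star$ scores every document at least $\gamma>0$ higher than all less relevant documents of the same query. Then $f_t(u_\star/\gamma)=0$ for all $t$, so with $\eta=1/(2R_X^2)$ the cumulative loss is at most $5R_X^2/\gamma^2$. The bound in \cite{ct2014} is $4mR_X^2v_{max}/\gamma^2$. Thus there is no need to give up the listwise algorithm in order to remove the dependence on $m$.

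The proof uses the weights only through Lemma~\ref{lem:overtaken} and the inequality $\sum_iv_i\le1$. It therefore applies also to the weights of \cite{ct2015}, namely $G_iD(i)/Z$ for NDCG and $1/r$ on each relevant document for MAP. These are at least as large as those in Eq.~\ref{eq:weights} and sum to one.

\subsection{Role of the Learning Rate}

The algorithm is printed in \cite{ct2014} with $\eta=1$. Theorem~\ref{thm:perceptron} gives Eq.~\ref{eq:oldbound} for this choice whenever $4mR_X^2v_{max}\ge1$, for example when $R_X=1$. For small features the claim can fail, and the term $\|u\|^2/(2\eta)$ in Eq.~\ref{eq:newbound} is necessary up to a constant factor.

\begin{proposition}
\label{prop:example}
Let $\RML$ be the MAP induced loss, and let ties be broken by order of presentation. For all $\eta,\epsilon>0$ there are a sequence of instances with $m=3$, $R_X=2\epsilon$, $v_{max}=3/2$, and a vector $u$ with $\|u\|^2=5/(2\epsilon^2)$ and $f_t(u)=0$ for all $t$, such that Algorithm 1 has
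\[
\sum_{t=1}^T\RML_t\ \ge\ \frac{\|u\|^2}{10\,\eta}.
\]
\end{proposition}

For $\eta=1$ and $\epsilon=1/30$ the loss is at least $225$, while the right side of Eq.~\ref{eq:oldbound} equals $180$.

The dependence on $\eta$ comes from the threshold $1$ in the definition of $A_t$. It goes away if only misordered pairs enter the update, as in the category ranking algorithms of \cite{crammer2003}.

\begin{cor}
\label{cor:scalefree}
Replace $A_t$ in Eq.~\ref{eq:direction} by the set of overtaken documents, and break all ties by order of presentation. Then the predictions do not depend on $\eta$, and for every $u\in\reals^d$,
\[
\sum_{t=1}^T\RML_t\ \le\ 2\sum_{t=1}^Tf_t(u)+4R_X^2\|u\|^2 .
\]
\end{cor}

\section{Generalization Error Bound}
\label{generalization}

We turn to the batch setting. Let $(X^{(i)},R^{(i)})$, $i=1,\ldots,n$, be iid copies of a random instance $(X,R)$. Let $\ell$ be a surrogate whose risk $L(w)=\E[\ell(Xw,R)]$ is finite, and put
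\[
w^\star\in\argmin_{\|w\|\le B}L(w),\qquad
\hat w=\argmin_{\|w\|\le B}\Big\{\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell(X^{(i)}w,R^{(i)})\Big\}.
\]

\begin{thm}
\label{thm:gen}
Suppose that $w\mapsto\ell(Xw,R)$ is convex and $L_2$-Lipschitz for every instance. Then, for every $\lambda>0$,
\[
\E[L(\hat w)]\ \le\ L(w^\star)+\frac{\lambda B^2}{2}+\frac{4L_2^2}{\lambda n}.
\]
For $\lambda=(L_2/B)\sqrt{8/n}$, the right side is $L(w^\star)+2L_2B\sqrt{2/n}$.
\end{thm}

This implies \cite[Theorem 8]{ct2014}, whose bound has the further term $16L_2B/n$. If $\ell$ is $\widetilde L_1$-Lipschitz in the scores for the $l_\infty$ norm, then $\|Xw\|_\infty\le R_X\|w\|$ allows us to take $L_2=\widetilde L_1R_X$. This recovers the sufficient condition of \cite{ct2014} for a bound that is independent of $m$.

The proofs in \cite{ct2014,tc2015} rest on an in-expectation version of a theorem of \cite{shalev2009}, for which the reader is sent to the proof of that theorem. A self-contained treatment with the constant above, by replacing one sample point at a time, is in \cite[Chapter 13]{ssbd2014}. We add a single point to the sample and compare two minimizers with their midpoint. The comparison is that of Bousquet and Elisseeff \cite{bousquet2002}, and the passage to expected risk is the leave-one-out symmetry argument, as used by Zhang \cite{zhang2003}.

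\section{Conclusion}

The loss bound for the $SLAM$ perceptron follows from the classical perceptron calculation once each update is measured by the total weight of its active documents. The factor $m\,v_{max}$ in earlier bounds came from the analysis and from the small learning rate that it required.

We leave two questions open. First, what is the best coefficient of $\|u\|^2/\eta$ in Eq.~\ref{eq:newbound}? Our results place it between $1/10$ and $1/2$. Second, does the variant in Corollary~\ref{cor:scalefree}, which has no learning rate to tune, perform as well as Algorithm 1 on real data?

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:overtaken}}

\begin{proof}
Rearrange the documents of each relevance level, within the positions they occupy, into increasing order of index. This changes neither the loss nor the number of overtaken documents of each level. The overtaken documents of a level are its lowest ranked ones, and these now carry its smallest weights, so $v(O)$ does not increase. It is therefore enough to treat the rearranged ranking.

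Since $\sum_iD(p_i)=\sum_iD(i)$, and since relevant documents now appear in order of index,
\[
1-\NDCG=\sum_{i=1}^m\frac{(G_i-G_m)(D(i)-D(p_i))}{Z},\qquad
1-\MAP=\sum_{i=1}^r\frac1r\Big(1-\frac{i}{p_i}\Big).
\]
We have $p_i\le m$ in the first sum and $p_i\le m-r+i$ in the second, so the $i$th term is at most $v_i$. If $i\notin O$, every document ranked above $i$ has a smaller index. Then $p_i\le i$, and the $i$th term is at most $0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:perceptron}}

\begin{proof}
Fix a round with $\RML_t\neq0$. Let $O$ be its set of overtaken documents and let $a=v(A_t)$. Every $i\in O$ has $\ip{w_t}{y_i}\le0$. Hence $O\subseteq A_t$, and Lemma~\ref{lem:overtaken} gives $\RML_t\le v(O)\le a\le1$. From $g_t=\sum_{i\in A_t}v_iy_i$ we get
\begin{equation}
\label{eq:three}
\ip{w_t}{g_t}\le a-\RML_t,\qquad
\ip{u}{g_t}\ge a-f_t(u),\qquad
\|g_t\|^2\le4R_X^2\,a .
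\end{equation}
The first inequality holds because $\ip{w_t}{y_i}$ is at most $1$ on $A_t$ and at most $0$ on $O$. The second says that $\sum_{i\in A_t}v_i(1-\ip{u}{y_i})\le f_t(u)$, which follows by taking $j=k(i)$ in Eq.~\ref{eq:slam}. The third holds because $\|g_t\|\le2R_Xa$ and $a\le1$.

Put $\theta=2\eta R_X^2$ and $c=1+2\theta$. By Eq.~\ref{eq:three},
\begin{align*}
\frac{\|w_t-cu\|^2-\|w_{t+1}-cu\|^2}{2\eta}
&=c\ip{u}{g_t}-\ip{w_t}{g_t}-\frac\eta2\|g_t\|^2\\
&\ge\RML_t+\theta a-cf_t(u)\\
&\ge(1+\theta)\big(\RML_t-2f_t(u)\big).
\end{align*}
In a round with $\RML_t=0$, the first and last expressions both vanish. Summing over $t$, and using $w_1=0$ and $c^2\le(1+\theta)(1+4\theta)$, we obtain
\[
\sum_{t=1}^T\big(\RML_t-2f_t(u)\big)\ \le\ \frac{1+4\theta}{2\eta}\,\|u\|^2=\Big(4R_X^2+\frac1{2\eta}\Big)\|u\|^2 .
\]
This is Eq.~\ref{eq:newbound}. If $m\ge2$ and $\eta\ge\eta_0$, each of $4R_X^2$ and $1/(2\eta)$ is at most $2mR_X^2v_{max}$, which gives Eq.~\ref{eq:oldbound}. If $m=1$, no loss is ever incurred.
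\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

\begin{proof}
In every round present the instance
\[
x_1=\epsilon(2,0),\qquad x_2=\epsilon(-1,1),\qquad x_3=(0,0),\qquad R=(1,1,0),
\]
with the documents listed in the order $3,1,2$. The weights are $v=(\frac14,\frac16,0)$. The vector $u=\epsilon^{-1}(\frac12,\frac32)$ gives the scores $(1,1,0)$, so $f_t(u)=0$.

When both relevant documents are active, the update direction is $g=\frac14x_1+\frac16x_2=\epsilon(\frac13,\frac16)$. Let $T=\lceil3/(2\eta\epsilon^2)\rceil$. Suppose that $t\le T$ and $w_t=(t-1)\eta g$, as is true for $t=1$. The scores in round $t$ are then
\[
(t-1)\,\eta\,\epsilon^2\,\big(\tfrac23,\,-\tfrac16,\,0\big).
\]
The first two scores are below $1$, so both relevant documents are active. Document $3$ is ranked above document $2$, by the tie-breaking rule if $t=1$. Thus $\RML_t\ge1-\frac12(1+\frac23)=\frac16$ and $w_{t+1}=t\eta g$. By induction the total loss is at least $T/6\ge1/(4\eta\epsilon^2)=\|u\|^2/(10\eta)$.
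\end{proof}

\subsection{Proof of Corollary \ref{cor:scalefree}}

\begin{proof}
The proof of Theorem~\ref{thm:perceptron} uses only that $A_t$ contains $O$ and that $\ip{w_t}{y_i}\le1$ on $A_t$. So Eq.~\ref{eq:newbound} holds for the modified algorithm. Its update direction is unchanged when $w_t$ is multiplied by a positive number. By induction, $w_t/\eta$ does not depend on $\eta$, and hence neither do the predictions, $\RML_t$ or $f_t$. Now let $\eta\to\infty$ in Eq.~\ref{eq:newbound}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

\begin{proof}
Draw one more independent instance, and write $h_i(w)=\ell(X^{(i)}w,R^{(i)})$ for $i=1,\ldots,n+1$. On the ball $\|w\|\le B$, the vector $\hat w$ minimizes $F(w)=\frac{\lambda n}{2}\|w\|^2+\sum_{i=1}^nh_i(w)$. Let $w'$ be the unique minimizer of $F+h_{n+1}$ on the same ball, and let $\delta=\|\hat w-w'\|$. Convexity of the $h_i$ and the parallelogram law give
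\[
F(\hat w)\ \le\ F\Big(\frac{\hat w+w'}{2}\Big)\ \le\ \frac{F(\hat w)+F(w')}{2}-\frac{\lambda n}{8}\delta^2 .
\]
Together with the optimality of $w'$ and the Lipschitz condition, this yields
\[
\frac{\lambda n}{4}\delta^2\ \le\ F(w')-F(\hat w)\ \le\ h_{n+1}(\hat w)-h_{n+1}(w')\ \le\ L_2\,\delta .
\]
So $\delta\le4L_2/(\lambda n)$, and therefore $h_{n+1}(\hat w)\le h_{n+1}(w')+4L_2^2/(\lambda n)$.

It remains to take expectations. By independence, $\E[h_{n+1}(\hat w)]=\E[L(\hat w)]$. Since $w'$ is a symmetric function of the $n+1$ instances and minimizes $F+h_{n+1}$,
\[
\E[h_{n+1}(w')]=\frac{\E\big[\sum_{i=1}^{n+1}h_i(w')\big]}{n+1}
\le\frac{\E\big[(F+h_{n+1})(w^\star)\big]}{n+1}
\le L(w^\star)+\frac{\lambda B^2}{2}. \qedhere
\]
\end{proof}

\end{document}
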